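# Total Variation Distance between Markov Logic Networks beyond Exact Lifted Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Xiong et al. (2026) proved that the total variation (TV) distance between two Markov Logic Networks (MLNs) is tractable whenever weighted first-order model counting (WFOMC) can be performed exactly, in time polynomial in the domain size and the length of the weights. They left open the complexity of approximation outside such fragments. We weaken their hypothesis in two ways and obtain equivalences for every fragment closed under Boolean connectives. First, additive approximation of the TV distance is equivalent to relative approximation of WFOMC. For MLNs with fixed rational weights, $O(\log(1/\varepsilon))$ approximate counts suffice, whatever the domain size. Second, counting at one fixed real weighting suffices for exact computation, so domain-liftability for TV distance coincides with ordinary domain-liftability. We also give a relative-error FPRAS for a class of MLNs whose exact distance is intractable, and we show that it is optimal among quantifier prefix classes.

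**Keywords:** TV Distance, Markov Logic Networks, Approximate Counting, Lifted Inference

## 1. Introduction

The total variation (TV) distance determines how well a single observation can distinguish two distributions. Computing it is #P-hard already for product distributions (Bhattacharyya et al., 2023). Markov Logic Networks (MLNs) (Richardson and Domingos, 2006) can escape this hardness because of their symmetry. The main theorem of Xiong et al. (2026, Theorem 8) reduces their TV distance to weighted first-order model counting (WFOMC). That reduction interpolates the counting polynomial, so it needs exact counts at a number of weightings that grows with the domain. Its hypothesis is formally stronger than domain-liftability, and it gives nothing when exact counting is hard. This leads to the question: *How much counting is really needed to compute or approximate the TV distance?*

Our first result is that approximate counting is enough (Theorem 5). For two MLNs with fixed rational weights, we obtain the distance within $\varepsilon$ from $O(\log(1/\varepsilon))$ partition functions, each known to relative error $\varepsilon^{O(1)}$. The reduction is deterministic and needs neither samples nor complex weights.

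Our second result removes the additional hypothesis from the exact theorem. Liftability at a single explicit real weighting already gives its full conclusion (Theorem 9 and Corollary 10). Both reductions have converses (Theorem 14). The use of an irrational weighting is necessary unless $\#\mathsf P_1\subseteq\mathsf{FP}$ (Proposition 15).

Finally, we locate the boundary of approximability. Consider two-variable MLNs with counting quantifiers, conditioned on common hard constraints with quantifier prefix $\pi$. Under standard complexity assumptions, Theorem 17 gives the following trichotomy.

| Prefix $\pi$ | Exact TV distance | Approximate TV distance |
|---|---|---|
| at most two quantifiers | polynomial time | polynomial time |
| longer, with $\forall$ only in the last two positions | intractable | relative-error FPRAS |
| all others | intractable | intractable within additive error $0.49$ |

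## 2. Related Work

Bhattacharyya et al. (2020) estimate the TV distance additively from samples and approximate probabilities. Bhattacharyya et al. (2024) obtain relative error for Bayesian networks from exact inference, and Feng et al. (2025) do so for spin systems from sampling and approximate counting. Closest to our first reduction is the work of Li and Yang (2026). They obtain deterministic relative approximations for hard-core and Ising models from a Fourier expansion whose terms are partition functions at complex activities. Our guarantee in Theorem 5 is additive, but it needs only real weights and places no condition on the sentences.

In lifted inference, Kuželka (2021) proved that the two-variable fragment with counting quantifiers, $\mathbf C^2$, is liftable, and Wang et al. (2024) gave samplers for it. Exact WFOMC is hard for three variables (Beame et al., 2015) and for every prefix of length three (Kuusisto and Lutz, 2018). Jaeger (2015) proved that approximate inference is hard for general first-order models. He also showed that polynomial dependence on the length of the weights is automatic for algorithms satisfying certain structural assumptions. Theorem 9 makes no assumption about the structure of the algorithm. Splitting an approximate count by cardinalities appears in van Bremen and Kuželka (2020), who use SAT-based counters.

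## 3. Background

For distributions $P,Q$ on a finite set,
$$d_{TV}(P,Q)=\sum_x (P(x)-Q(x))_+=1-\sum_x\min(P(x),Q(x)).$$
Their *Bayes error* is $(1-d_{TV}(P,Q))/2$.

### 3.1. Markov Logic Networks and Model Distributions

We use relational first-order logic with equality and counting quantifiers. The domain is $\{1,\dots,n\}$, with $n$ given in unary. Sentences are fixed, and each comes with a vocabulary $P_1,\dots,P_m$ containing its predicates. The vector $\mathbf N(I)$ lists the number of true atoms of each predicate in an interpretation $I$.

A *weighting* is a vector $\mathbf w\in\mathbb R_{>0}^m$ of weights for true atoms. False atoms are normalized to have weight one. We write $\mathbf w^{\mathbf c}=\prod_iw_i^{c_i}$.

**Definition 1** *The* MC-function $\mathsf{MC}_\phi(\mathbf c)$ *is the number of models $I$ of $\phi$ with $\mathbf N(I)=\mathbf c$. The* WFOMC *and the* model distribution *of $\phi$ are*
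$$Z_\phi(\mathbf w)=\sum_{\mathbf c}\mathsf{MC}_\phi(\mathbf c)\,\mathbf w^{\mathbf c},\qquad D_{\phi,\mathbf w}(I)=\frac{\mathbb 1[I\models\phi]\,\mathbf w^{\mathbf N(I)}}{Z_\phi(\mathbf w)}.$$

Throughout, $D_1=D_{\phi_1,\mathbf u}$ and $D_2=D_{\phi_2,\mathbf v}$ share a vocabulary, and their normalizing constants $Z_1,Z_2$ are positive.

Two MLNs are put in this form as follows. For each soft formula $\alpha$ of either network, add a definition $\forall\mathbf x\,(R_\alpha(\mathbf x)\leftrightarrow\alpha(\mathbf x))$ to the hard constraints of both. In each network, give $R_\alpha$ the weight $e^\varpi$, where $\varpi$ is the weight of $\alpha$ there, or zero if $\alpha$ is absent. All other predicates have weight one. This preserves the TV distance.

If there are $M$ ground atoms, changing each weight by a factor within $e^{\pm\eta/M}$ changes the weight of every interpretation by a factor within $e^{\pm\eta}$. We can therefore round real weights to rational ones.

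### 3.2. Domain-Liftability and Approximation

MLN weights $e^\varpi$ are usually irrational, so computing a value means computing it to any requested precision.

**Definition 2** *A sentence $\phi$ is* liftable at $\mathbf w$ *if $Z_\phi(\mathbf w)$ can be computed within $2^{-p}$ in time polynomial in $n$ and $p$. It is* domain-liftable *if it is liftable at every fixed weighting with polynomial-time computable entries. It is* uniformly liftable *if $Z_\phi(\mathbf w)$ is computable exactly in polynomial time when a rational $\mathbf w$ is part of the input.*

Domain-liftability of a pair of sentences for TV distance is defined in the same way. A fragment has one of these properties if all its sentences, or all its pairs, have it. Uniform liftability is the hypothesis of Xiong et al. (2026, Theorem 8). A fragment is *closed* if it contains the nullary atoms and is closed under Boolean connectives. Their proofs use these operations as well.

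An estimate has *relative error* $\varepsilon$ if it is within a factor $e^{\pm\varepsilon}$ of the true value. An FPRAS returns such an estimate with probability at least $2/3$, in time polynomial in $n$, $1/\varepsilon$ and the length of the input weights. A PRAS need only be polynomial for each fixed $\varepsilon$. *Additive* schemes have absolute error $\varepsilon$. When making several calls, we take medians so that all calls succeed with high probability.

## 4. A Reduction to Approximate WFOMC

In this section, we use the weightings $\mathbf u^t\mathbf v^{1-t}$, formed coordinatewise. Their normalized counts extend to a bounded analytic function of $t$, and the TV distance is an integral of this function along a vertical line. Under the following condition, a bounded piece of that line suffices.

**Definition 3** *Fix a polynomial-time computable $\lambda>0$. Two weightings are* $\lambda$-commensurate *if $\ln(u_i/v_i)\in\lambda\mathbb Z$ for all $i$.*

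Any two MLNs with rational weights of common denominator $q$ are $1/q$-commensurate.

We need a stable form of analytic continuation. The method, interpolation with Blaschke products, is classical (Walsh, 1935). See Trefethen (2020) for the conditioning of such problems.

**Lemma 4** *Let $T>0$ and $0<\delta<1$. Put $k=\lceil4e^{\pi T}(\pi T+\ln(1/\delta))\rceil$ and $t_j=\frac12+\frac j{4k}$ for $1\le j\le k$. There are explicit functions $\ell_j:\mathbb R\to\mathbb C$, bounded by $(6e)^k$ and with Lipschitz constants $2^{O(k)}$, such that*
$$\Big|H(\tfrac12+\mathrm i\xi)-\sum_{j=1}^k\ell_j(\xi)H(t_j)\Big|\le\delta\qquad(|\xi|\le T)$$
*for every holomorphic $H$ with $|H|\le1$ on the strip $0<\operatorname{Re}z<1$.*

**Proof** The function $\tan(\frac\pi2(z-\frac12))$ maps the strip conformally onto the unit disc. Let $G$ be the function on the disc corresponding to $H$. The point $t_j$ is mapped to $a_j=\tan(\pi j/8k)\in(0,\frac12)$, and $|a_j-a_l|\ge|j-l|/(3k)$. The point $\frac12+\mathrm i\xi$ is mapped to $\mathrm ir$, where $r=\tanh(\pi\xi/2)$. For $|\xi|\le T$ we have $1-|r|\ge e^{-\pi T}$.

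Set $b_j(\zeta)=(\zeta-a_j)/(1-a_j\zeta)$ and $B=\prod_jb_j$, and define
$$\ell_j(\xi)=\frac{B(\mathrm ir)}{B'(a_j)(\mathrm ir-a_j)}=\frac{1-a_j^2}{1-\mathrm ira_j}\prod_{l\ne j}\frac{b_l(\mathrm ir)}{b_l(a_j)}.$$
The first factor on the right and each $b_l(\mathrm ir)$ have modulus at most one and derivative $O(1)$ in $\xi$. Moreover,
$$\prod_{l\ne j}|b_l(a_j)|\ge\frac{(j-1)!\,(k-j)!}{(3k)^{k-1}}\ge\frac{(k-1)!}{(6k)^{k-1}}\ge(6e)^{-k}.$$
This proves both bounds on $\ell_j$.

For $R<1$ close to one, the residue theorem gives
$$G(\mathrm ir)-\sum_j\ell_j(\xi)G(a_j)=\frac{B(\mathrm ir)}{2\pi\mathrm i}\oint_{|\zeta|=R}\frac{G(\zeta)\,d\zeta}{B(\zeta)(\zeta-\mathrm ir)}.$$
Since $|B|=1$ on the unit circle, letting $R\to1$ bounds the error by $|B(\mathrm ir)|/(1-|r|)$. Finally,
$$|b_j(\mathrm ir)|^2=1-\frac{(1-r^2)(1-a_j^2)}{1+a_j^2r^2}\le1-\tfrac12e^{-\pi T}.$$
The error is therefore at most $\exp(\pi T-ke^{-\pi T}/4)\le\delta$. ■

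**Theorem 5** *Let $\phi_1,\phi_2$ be arbitrary sentences and let $0<\varepsilon<1/2$. The distance $d_{TV}(D_1,D_2)$ can be computed within $\varepsilon$ from estimates, with relative error $\eta$, of the $k+2$ numbers*
$$Z_1,\qquad Z_2,\qquad Z_{\phi_1\wedge\phi_2}(\mathbf u^{t_j}\mathbf v^{1-t_j})\quad(1\le j\le k).$$
*The computation is deterministic and takes time polynomial in $1/\eta$ and the length of the estimates. The parameters are as follows.*

*(a) For $\lambda$-commensurate weightings, $k=O(\log(1/\varepsilon))$ and $1/\eta=(1/\varepsilon)^{O(1)}$, with constants depending only on $\lambda$.*

*(b) For arbitrary weightings, $k$ and $\log(1/\eta)$ are $2^{O(1/\varepsilon)}$, with absolute constants.*

**Proof** All sums over $I$ range over the common models of $\phi_1$ and $\phi_2$. Define
$$L(I)=\ln\frac{D_1(I)}{D_2(I)},\qquad H(z)=\sum_ID_1(I)^zD_2(I)^{1-z}.$$
The function $H$ is entire. By Hölder's inequality, $|H(z)|\le H(\operatorname{Re}z)\le1$ on the strip. We also have
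$$H(\tfrac12+\mathrm i\xi)=\sum_I\sqrt{D_1(I)D_2(I)}\,e^{\mathrm i\xi L(I)},\qquad 1-d_{TV}=\sum_I\sqrt{D_1(I)D_2(I)}\,e^{-|L(I)|/2}.\tag{1}$$

For $T$ and $\delta$ to be chosen below, take $k$ from Lemma 4 and let $\eta=\delta/(3k(6e)^k)$. For real $t$,
$$H(t)=\frac{Z_{\phi_1\wedge\phi_2}(\mathbf u^t\mathbf v^{1-t})}{Z_1^tZ_2^{1-t}}.$$
The estimates thus give numbers $h_j$ with $|h_j-H(t_j)|\le e^{2\eta}-1\le3\eta$. By Lemma 4, the function $\widehat H(\xi)=\sum_j\ell_j(\xi)h_j$ satisfies
$$|\widehat H(\xi)-H(\tfrac12+\mathrm i\xi)|\le2\delta\qquad(|\xi|\le T).\tag{2}$$

(a) Every $L(I)$ lies in $s+\lambda\mathbb Z$, where $s=\ln(Z_2/Z_1)$. Take $T=\pi/\lambda$ and
$$K_s(\xi)=\frac\lambda{2\pi}\sum_{y\in s+\lambda\mathbb Z}e^{-|y|/2-\mathrm i\xi y}.$$
By orthogonality, $\int_{-T}^Te^{\mathrm i\xi L}K_s(\xi)\,d\xi=e^{-|L|/2}$ for $L\in s+\lambda\mathbb Z$. Hence (1) gives
$$1-d_{TV}=\int_{-T}^TH(\tfrac12+\mathrm i\xi)K_s(\xi)\,d\xi.\tag{3}$$
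Each term of the series, and its derivatives in $s$ and $\xi$ where they exist, is bounded by $(1+T+|y|)e^{-|y|/2}$. So $K_s(\xi)$ is bounded and Lipschitz in both arguments, with constants depending only on $\lambda$. The estimates give $\hat s$ with $|\hat s-s|\le2\eta$. By (2), using $\widehat H$ and $K_{\hat s}$ in (3) causes an error of at most $C_\lambda\delta$, for some $C_\lambda\ge1$. Take $\delta=\varepsilon/(2C_\lambda)$.

(b) The Cauchy density $K(\xi)=1/(2\pi(\xi^2+\frac14))$ has characteristic function $e^{-|L|/2}$. Hence (1) gives
$$1-d_{TV}=\int_{\mathbb R}H(\tfrac12+\mathrm i\xi)K(\xi)\,d\xi,$$
which is the known spectral representation of the minimum kernel (Vedaldi and Zisserman, 2012). Take $T=1/\varepsilon$ and $\delta=\varepsilon/8$. Truncating the integral to $[-T,T]$ costs at most $\varepsilon/\pi$, and using $\widehat H$ costs at most $\varepsilon/4$.

In both cases, $T$ and the Lipschitz constant of the integrand are polynomially bounded in $1/\eta$. A Riemann sum evaluates the integral within $\varepsilon/4$ in the stated time. We take its real part. ■

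Algorithm 1 summarizes case (a). Its constants grow quickly as $\lambda$ decreases, and we have not optimized them.

> **Algorithm 1:** TV distance from approximate counts
>
> **Input:** $D_1,D_2$ with $\lambda$-commensurate weightings, and $\varepsilon$
> **Output:** $d_{TV}(D_1,D_2)$ within $\varepsilon$
>
> 1. Obtain estimates $\widehat Z_1,\widehat Z_2$ with relative error $\eta$, and set $\hat s\leftarrow\ln(\widehat Z_2/\widehat Z_1)$.
> 2. For $j=1,\dots,k$, set $h_j\leftarrow\widehat Z_{\phi_1\wedge\phi_2}(\mathbf u^{t_j}\mathbf v^{1-t_j})/(\widehat Z_1^{t_j}\widehat Z_2^{1-t_j})$.
> 3. Return $1-\operatorname{Re}\sum_jh_j\int_{-\pi/\lambda}^{\pi/\lambda}\ell_j(\xi)K_{\hat s}(\xi)\,d\xi$.

Rounding the queried weights as in Section 3.1 gives the following.

**Corollary 6** *Let a fragment be closed under conjunction. A PRAS for its WFOMC gives an additive PRAS for TV distance. An FPRAS for its WFOMC gives an additive FPRAS for $\lambda$-commensurate weightings, and in particular for any two fixed MLNs with rational weights that are encoded in the fragment.*

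## 5. A Reduction to WFOMC at One Weighting

We now turn to exact computation. The digits of a single count determine the whole MC-function, provided that no small integer polynomial nearly vanishes at the weighting.

**Definition 7** *A weighting $\boldsymbol\theta$ is* generic *if there is an integer $\kappa$ with the following property. For every $D\ge2$, every nonzero integer polynomial $F$ with degree at most $D$ in each variable and coefficients of absolute value at most $2^D$ satisfies $|F(\boldsymbol\theta)|\ge2^{-D^\kappa}$.*

This is the classical notion of finite transcendence type (Lang, 1966). We include proofs of the two facts about it that we need.

**Lemma 8** *Lebesgue-almost every weighting is generic. So is the polynomial-time computable weighting*
$$\theta_i=1+\sum_{j\ge0}2^{-E_{jm+i}}\quad(1\le i\le m),\qquad\text{where }E_s=2^{3^s}.$$

**Proof** Let $F$ be as in Definition 7 and let $0<\eta<1$. In any unit cube, the set where $|F|<\eta^{mD}$ has measure at most $2mD\eta$. This follows by induction on $m$: apply the hypothesis to the leading coefficient in $x_m$, and exclude the values of $x_m$ within $\eta$ of a root. There are $2^{O(D^{m+1})}$ polynomials for each $D$. With $\eta=2^{-D^{m+2}}$, the Borel–Cantelli lemma proves the first claim.

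For the second, let $s$ be the least multiple of $m$ with $E_s\ge8mD$. Then $E_{s+m}\le(8mD)^{9^m}$. Write $\theta_i=a_i+y_i$, where $y_i$ collects the terms with $jm+i>s$. Thus
$$a_i\in2^{-E_s}\mathbb Z,\qquad 2^{-E_{s+i}}\le y_i\le2^{1-E_{s+i}}.$$
The polynomial $F(\mathbf a+\mathbf x)$ has degree at most $D$ in each variable. Its coefficients lie in $2^{-mDE_s}\mathbb Z$, and their absolute values sum to at most $(D+1)^m2^D3^{mD}\le2^{E_s}$.

We claim that every nonzero polynomial in $x_1,\dots,x_i$ with these three properties has absolute value at least $2^{-E_{s+i}^2}$ at $(y_1,\dots,y_i)$. For $i=0$ this holds because $mD\le E_s$. For the inductive step, put $E=E_{s+i-1}$, so that $E_{s+i}=E^3$. Apply the hypothesis to the coefficient of the lowest power of $x_i$ that occurs. The absolute value of the polynomial is then at least
$$y_i^D\big(2^{-E^2}-2^Ey_i\big)\ge2^{-DE^3-E^2-1}\ge2^{-E^6}.$$
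This proves the claim, and the case $i=m$ proves genericity. ■

The decoding below adapts the lattice method of Kannan et al. (1988). We use the algorithm of Babai (1986). Given an integer lattice of rank $N$ and a rational target, it finds in polynomial time a lattice point whose distance from the target is at most $2^{N/2}$ times the minimum.

**Theorem 9** *If $\phi$ is liftable at one generic, polynomial-time computable weighting $\boldsymbol\theta$, then $\mathsf{MC}_\phi$ is computable in time polynomial in $n$.*

**Proof** Let $D$ be the number of ground atoms, or $2$ if that is larger. The coefficient vector $\mathbf a=(\mathsf{MC}_\phi(\mathbf c))_{\mathbf c\in\{0,\dots,D\}^m}$ has $N=(D+1)^m$ entries, each at most $2^D$. Put
$$R=3N2^{D+N},\qquad D'=\lceil\log_2(2R)\rceil,\qquad S=(N+3)R\,2^{(D')^\kappa}.$$
Since $\log S$ is polynomial in $n$, we can compute integers $\mu_{\mathbf c}$ and $Y$ with
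$$|\mu_{\mathbf c}-S\boldsymbol\theta^{\mathbf c}|\le1,\qquad|Y-SZ_\phi(\boldsymbol\theta)|\le1.$$

Consider the lattice $\{(\mathbf b,\sum_{\mathbf c}b_{\mathbf c}\mu_{\mathbf c}):\mathbf b\in\mathbb Z^N\}$ and the target $(\mathbf 0,Y)$. The point given by $\mathbf a$ is within $2N2^D+1\le3N2^D$ of the target. Babai's algorithm therefore returns $\mathbf b$ with $\|\mathbf b\|_\infty\le R$ and $|\sum b_{\mathbf c}\mu_{\mathbf c}-Y|\le R$. It follows that
$$\Big|\sum_{\mathbf c}(b_{\mathbf c}-a_{\mathbf c})\boldsymbol\theta^{\mathbf c}\Big|\le\frac{NR+R+1}S<2^{-(D')^\kappa}.$$
This polynomial has degree at most $D'$ in each variable and coefficients of absolute value at most $2R\le2^{D'}$. Genericity forces $\mathbf b=\mathbf a$. ■

The proof reads only polynomially many digits of $\boldsymbol\theta$. With oracle access to these digits, it applies to almost every weighting.

**Corollary 10** *Suppose that $\phi_1$, $\phi_2$ and $\phi_1\wedge\phi_2$ satisfy the hypothesis of Theorem 9. For every polynomial-time computable $f$, the sum $\sum_If(D_1(I),D_2(I))$ is computable in polynomial time, even when rational weightings are part of the input. In particular, $(\phi_1,\phi_2)$ is domain-liftable for TV distance.*

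**Proof** Following Xiong et al. (2026), divide the interpretations into *cells* according to $\mathbf N(I)$ and the truth values of $\phi_1$ and $\phi_2$. There are polynomially many cells, and both distributions are constant on each. The cell sizes follow by inclusion–exclusion from the three MC-functions and $\mathsf{MC}_\top$, which is a product of binomial coefficients. The last statement follows by rounding the weights. ■

## 6. Relative Error beyond Liftable Fragments

The TV distance can be exponentially small, and it is computed by subtraction. Nevertheless, errors in the cell sizes are not amplified, because they affect both distributions in the same way. The argument is a version of the standard bound on the TV distance after conditioning.

**Theorem 11** *Let the weightings be rational and part of the input. Estimates with relative error $\eta$ of the MC-functions of $\phi_1\wedge\phi_2$, $\phi_1\wedge\neg\phi_2$ and $\neg\phi_1\wedge\phi_2$ give the TV distance with relative error $2\eta$ in polynomial time. Such estimates for $\phi_1$, $\phi_2$ and $\phi_1\wedge\phi_2$ give the Bayes error with relative error $2\eta$.*

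**Proof** Let $P,Q$ be the distributions induced by $D_1,D_2$ on the cells. They have the same TV distance as $D_1,D_2$. Using the estimated cell sizes and normalizing gives $\widehat P=gP/a$ and $\widehat Q=gQ/b$, where $e^{-\eta}\le g\le e^\eta$, $a=\sum gP$ and $b=\sum gQ$. By symmetry, assume $a\ge b$. Then
$$d_{TV}(\widehat P,\widehat Q)=\sum g\Big(\frac Pa-\frac Qb\Big)_+\le\frac1a\sum g\,(P-Q)_+\le e^{2\eta}d_{TV}(P,Q).$$
The same argument with $1/g$ gives the reverse bound. The second claim follows from
$$1-d_{TV}(D_1,D_2)=\sum_{\mathbf c}\mathsf{MC}_{\phi_1\wedge\phi_2}(\mathbf c)\min(\mathbf u^{\mathbf c}/Z_1,\ \mathbf v^{\mathbf c}/Z_2).\qquad■$$

Let $\exists^*\mathbf C^2$ consist of the sentences $\exists z_1\dots\exists z_r\,\psi$ in which $\psi$ quantifies only $x$ and $y$, possibly with counting quantifiers. The parameters $z_i$ may occur anywhere in $\psi$, and arities are unrestricted. Up to equivalence, this fragment is closed under conjunction and disjunction. It contains $\mathbf C^2$ and all unions of conjunctive queries.

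The next proposition uses the known domain recursion for $\mathbf C^2$ (Wang et al., 2024; Sun et al., 2026). We give the argument because we need parameters and arbitrary arities.

**Proposition 12** *Fix $\psi$ as above. Given $n$, a tuple $\mathbf a$ and a vector $\mathbf c$, the set $\Omega_{\mathbf a}=\{I:I\models\psi(\mathbf a),\ \mathbf N(I)=\mathbf c\}$ can be counted in polynomial time and, if nonempty, sampled uniformly in expected polynomial time.*

**Proof** Express all quantifiers through $\exists^{\ge j}$. Working outwards, replace each quantified subformula by a fresh unary atom. Up to exchanging $x$ and $y$, its definition has the form $\forall x\,(S(x)\leftrightarrow\exists^{\ge j}y\,\beta(x,y))$ with $\beta$ quantifier-free. Every interpretation has exactly one expansion satisfying these definitions. After adding a dummy parameter if necessary, what remains of $\psi$ is a condition on atoms over the parameters.

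The *support* of a ground atom is the set of its arguments outside $\mathbf a$. Atoms with support of size at least three are never inspected, so they contribute only binomial factors. We assign the other atoms in blocks of equal support, each of bounded size. The empty support comes first, followed by the singletons. We then repeatedly choose a pivot, assign its pairs with the remaining elements one at a time, and remove it.

The *state* of an element records its singleton block, if assigned, and whether it has met the current pivot. It also records, for each definition, the number of witnesses found so far, truncated at the threshold. There are boundedly many states. We check the definitions at the parameters after the singleton phase, and at each pivot when it is removed.

By symmetry, the number of valid completions depends only on the first block, the states of the parameters and the pivot, the number of remaining elements in each state, and the cardinalities so far. There are polynomially many such summaries, so dynamic programming counts the completions. Choosing each step in proportion to these counts gives a uniform sample. ■

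**Theorem 13** *The MC-function of every $\exists^*\mathbf C^2$ sentence has an FPRAS. So does the Bayes error of any two such sentences. So does the TV distance of $(\gamma_1\wedge Q,\gamma_2\wedge Q)$ for all $\gamma_1,\gamma_2\in\mathbf C^2$ and $Q\in\exists^*\mathbf C^2$. The weightings may be arbitrary rational inputs.*

**Proof** We have $\mathsf{MC}(\mathbf c)=|\bigcup_{\mathbf a}\Omega_{\mathbf a}|$, and we apply the union estimator of Karp et al. (1989). Compute $W=\sum_{\mathbf a}|\Omega_{\mathbf a}|$ and return zero if $W=0$. Otherwise, choose $\mathbf a$ with probability $|\Omega_{\mathbf a}|/W$ and choose $I$ uniformly in $\Omega_{\mathbf a}$. The variable $W/|\{\mathbf b:I\in\Omega_{\mathbf b}\}|$ has mean $\mathsf{MC}(\mathbf c)$ and lies in $[Wn^{-r},W]$. Thus $O(n^r/\varepsilon^2)$ samples suffice. In the other two claims, all sentences required by Theorem 11 belong to $\exists^*\mathbf C^2$. ■

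## 7. Hardness Results

### 7.1. The Counting Hypotheses Are Necessary

Xiong et al. (2026, Theorem 10) recover unweighted model counts from the TV distance by means of a nullary predicate. A similar device gives converses to all our reductions. A fragment *with cardinality constraints* also admits Boolean combinations with conditions $|P_i|=c_i$, where $c_i$ is part of the input.

**Theorem 14** *Let $\mathcal F$ be a closed fragment.*

*(a) WFOMC has a PRAS if and only if TV distance has an additive PRAS. For every fixed $\lambda$, WFOMC has an FPRAS if and only if TV distance has an additive FPRAS on $\lambda$-commensurate weightings.*

*(b) The MC-functions have an FPRAS if and only if TV distance has an FPRAS for $\mathcal F$ with cardinality constraints.*

*(c) The following are equivalent: (i) $\mathcal F$ is uniformly liftable; (ii) $\mathcal F$ is domain-liftable; (iii) $\mathcal F$ is liftable at the weighting of Lemma 8; (iv) $\mathcal F$ is domain-liftable for TV distance.*

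*Parts (a) and (b) also hold for deterministic schemes.*

**Proof** The forward directions of (a) and (b) are Corollary 6 and Theorem 11. For (b), note that cardinality constraints become truth values once $\mathbf c$ is fixed. In (c), rounding gives (i)⇒(ii), and (ii)⇒(iii) is immediate. Theorem 9 and Corollary 10 give (iii)⇒(i) and (iii)⇒(iv).

For the converses, take $\phi\in\mathcal F$ and a weighting $\mathbf w$. Let $\rho=Z_\phi(\mathbf w)/Z_\top(\mathbf w)$, where $Z_\top(\mathbf w)=\prod_i(1+w_i)^{n^{\operatorname{arity}(P_i)}}$. Add a nullary predicate $A$ of weight $s$. The distribution of $\neg A$ is that of $A\to\phi$ conditioned on $\neg A$, so their distance is
$$d=\frac{s\rho}{1+s\rho}.$$
For $s=1$ we have $d\le1/2$ and $\rho=d/(1-d)$, so additive and relative errors grow by only a constant factor. This proves (iv)⇒(ii). Applied with unit weights to $\phi\wedge\bigwedge_i|P_i|=c_i$, it proves the converse in (b).

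For (a), either $\rho=0$ or $2^{-b}\le\rho\le1$, where $b$ is a known polynomial in the input length. Let $\varepsilon<0.1$ and estimate $d$ within $\varepsilon/10$ for $s=1,2,4,\dots,2^b$. The two weightings are equal, hence commensurate. If $\rho=0$, no estimate lies in $[0.4,0.7]$. If $\rho>0$, some estimate does, because $s\rho\in[1,2)$ for some $s$. The derivative of $\ln(d/(1-d))$ is below $5$ on $[0.39,0.71]$. So any such estimate $\hat d$ gives $\hat d/(s(1-\hat d))$ as an estimate of $\rho$ with relative error $\varepsilon$. ■

Part (c) would fail if only rational weightings were admitted.

**Proposition 15** *Unless $\#\mathsf P_1\subseteq\mathsf{FP}$, some closed fragment is liftable at every rational weighting, although its TV distance at two fixed rational weightings is not computable in polynomial time.*

**Proof** Let $h\in\#\mathsf P_1\setminus\mathsf{FP}$ count the strings of polynomial length $p=p(n)$ that pass a polynomial-time test. For $n\ge5$, put $l=\lfloor\sqrt{n-1}\rfloor$ and
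$$\Pi(t)=t\prod_{1\le i,j\le l}(i-jt)=\Pi^+(t)-\Pi^-(t),$$
where the coefficients are split by sign. Let $B=2^p\Pi^-(2)>0$ and
$$G(t)=Bt+h(n)\Pi^+(t)+(2^p-h(n))\Pi^-(t)=Bt+2^p\Pi^-(t)+h(n)\Pi(t).$$
The degree of $G$ is at most $n$. By the first expression, its coefficient $g_c$ is a #P function of $(1^n,c)$.

Every #P function of ordered finite structures counts the tuples of relations and elements that satisfy some fixed first-order formula (Saluja et al., 1995). Encoding elements as singletons, we obtain a sentence $\phi$ in whose models $<$ is a linear order and $U$ is an initial segment, and which has $n!\,g_c$ models with $|U|=c$. Replace each further predicate $R(\mathbf x)$ by a predicate $R'(\mathbf x,z)$. For each $\mathbf x$, require it to hold for exactly one $z$: the maximum if $R(\mathbf x)$ holds, and the minimum otherwise.

Now every cardinality except $|U|$ is determined by $n$. Hence $Z_\phi(\mathbf w)$ is $n!\,G(w_U)$ times a known monomial. For fixed rational $w_U$ and all large $n$, we have $\Pi(w_U)=0$, so this value does not involve $h$. The Boolean combinations of $\phi$ and nullary atoms are therefore liftable at every rational weighting.

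Compare the two distributions of $\phi$ with $w_U=1$ and $w_U=2$, all other weights being one. We have $G(2)=3B$. Since $\Pi^-$ has no terms of degree below two, $B\le G(1)\le5B/4$. Thus $2<G(2)/G(1)<4$, and the first distribution is larger exactly on the models with $|U|=1$. The distance equals
$$\big(B+(l!)^l\,h(n)\big)\Big(\frac1{G(1)}-\frac2{G(2)}\Big),$$
which determines $h(n)$ in polynomial time. ■

### 7.2. A Trichotomy for Quantifier Prefixes

We finish by showing that Theorem 13 covers every approximable prefix. Like Kuang et al. (2025), we count tilings of an exact grid. Our grid uses only compositions of functions, which lets us control the prefix.

**Lemma 16** *For every $h\in\#\mathsf P_1$ there are sentences $\Gamma\in\mathbf C^2$ and $\chi_1,\dots,\chi_t$ over unary and binary predicates, and a polynomially bounded, polynomial-time computable $\nu(n)\ge9$, such that $\Gamma\wedge\bigwedge_i\chi_i$ has $\nu(n)!\,h(n)$ models of size $\nu(n)$. Over the models of $\Gamma$, each $\chi_i$ can be written with any prefix of length three that begins with $\forall$.*

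**Proof** In $\mathbf C^2$ we can require a binary predicate to be a total function or a bijection. For total functions $F,G,J$, each of the following says that $J=F\circ G$:
$$\begin{aligned}
&\forall x\forall y\forall z\,\big((G(x,y)\wedge F(y,z))\to J(x,z)\big),&&\forall x\forall y\exists z\,\big(G(x,y)\to(F(y,z)\wedge J(x,z))\big),\\
&\forall x\exists y\forall z\,\big(G(x,y)\wedge(F(y,z)\to J(x,z))\big),&&\forall x\exists y\exists z\,\big(G(x,y)\wedge F(y,z)\wedge J(x,z)\big).
\end{aligned}$$
We may therefore use unary function symbols in axioms with one variable. Each composite term receives a new predicate, uniquely defined by one $\chi_i$. Equations between terms, and unary predicates applied to terms, then become two-variable formulas.

Take functions $a,b,p,q,d$ and unary predicates $O,M$, with the following axioms for all $x$:

1. $a$ and $b$ are bijections, and exactly one element $o$ satisfies $O$.
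2. $p(p(x))=p(x)$ and $p(q(x))=q(x)$.
3. $p(a(x))=a(p(x))$, $q(a(x))=q(x)$, $p(b(x))=p(x)$ and $q(b(x))=a(q(x))$.
4. $O(x)\leftrightarrow(O(p(x))\wedge O(q(x)))$.
5. $p(d(x))=q(d(x))=p(x)$.
6. $M(a(x))\leftrightarrow\big(\neg O(p(a(x)))\wedge(M(x)\vee p(x)=q(x))\big)$.
7. $M(x)\to p(x)\ne q(x)$.

These hold on $\{0,\dots,L-1\}^2$ when $a$ and $b$ increment the two coordinates modulo $L$, and
$$o=(0,0),\quad p(i,j)=(i,0),\quad q(i,j)=(j,0),\quad d(i,j)=(i,i),\quad M(i,j)\iff i>j.$$

Conversely, take any finite model and let $S=\{x:p(x)=x\}$. By axioms 1–4, $S$ contains $o$ and the images of $p$ and $q$, and $a$ permutes $S$. Suppose that the $a$-cycle of some $s\in S$ avoids $o$, and put $x=d(s)$. Then $p(x)=q(x)=s$, and axiom 6 gives $M(a^j(x))$ for all $j\ge1$. Since $a^j(x)=x$ for some $j\ge1$, this contradicts axiom 7. So $S$ is a single cycle, say of length $L$.

By axiom 3, $a$ and $b$ inject each fibre of the map $x\mapsto(p(x),q(x))\in S^2$ into the next fibre in the respective coordinate. All fibres thus have the same size, which is one by axiom 4. In these coordinates, axioms 3, 5 and 6 force the interpretations displayed above. Every element is $a^ib^j(o)$, so the structure is rigid and has $(L^2)!$ labelled copies.

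Now take a machine that starts on a blank tape, guesses $n$ in unary, and runs the machine for $h$. By standard clocking, we may assume that all paths with guess $n$ halt after exactly $L(n)-1$ steps. Here $L(n)\ge3$ is strictly increasing, polynomially bounded and polynomial-time computable. The usual tableau construction gives a fixed tile system whose tilings of the $L\times L$ square correspond bijectively to accepting paths of exactly $L-1$ steps (Lewis and Papadimitriou, 1998, Section 7.2).

The conditions on a tiling concern adjacent tiles and border tiles. We express them with unary predicates, using $a$ and $b$ for adjacency. The four borders are defined by $O(p(x))$, $O(p(a(x)))$, $O(q(x))$ and $O(q(b(x)))$. Taking $\nu(n)=L(n)^2$ completes the proof. ■

For $\pi\in\{\forall,\exists\}^*$, a *$\pi$-pair* is a pair $(\gamma_1\wedge Q,\gamma_2\wedge Q)$, where $\gamma_1,\gamma_2\in\mathbf C^2$ and $Q$ is a finite conjunction of prenex sentences with prefix $\pi$. Let $\mathsf{NP}_1$ denote the unary languages in $\mathsf{NP}$.

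**Theorem 17** *Every prefix $\pi$ falls under exactly one of the following cases.*

1. *$|\pi|\le2$. Then every $\pi$-pair is domain-liftable for TV distance.*
2. *$|\pi|\ge3$ and all quantifiers before the last two are existential. Then the TV distance of every $\pi$-pair has an FPRAS. Unless $\#\mathsf P_1\subseteq\mathsf{FP}$, some $\pi$-pair is not domain-liftable for TV distance.*
3. *Some $\forall$ is followed by at least two quantifiers. Unless $\mathsf{NP}_1\subseteq\mathsf{BPP}$, the TV distance of some $\pi$-pair cannot be estimated within $0.49$ in randomized polynomial time.*

*Both lower bounds hold with all weights equal to one.*

**Proof** In case 1 both sentences are in $\mathbf C^2$, so the result of Xiong et al. (2026) applies. In case 2 we have $Q\in\exists^*\mathbf C^2$, and Theorem 13 gives the FPRAS.

For the lower bounds, we compare against an empty interpretation, as in Jaeger (2015). Take $\Gamma$ and $\chi_i$ from Lemma 16, and let $Q_1,\dots,Q_r$ be any sentences with prefix $\pi$ over their vocabulary. Let $\mathrm{Emp}\in\mathbf C^2$ say that all predicates of this vocabulary are empty. With a fresh nullary $A$, set
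$$\gamma_2=\neg A\wedge\mathrm{Emp},\qquad\gamma_1=\gamma_2\vee(A\wedge\Gamma),\qquad Q=\bigwedge_i(A\to Q_i).$$
Moving $A$ inside the prefixes makes this a $\pi$-pair. With unit weights, its distance is $K/(K+1)$, where $K$ is the number of models of $\Gamma\wedge\bigwedge_iQ_i$.

In case 3, dummy quantifiers let us take $Q_i=\chi_i$. At size $\nu(n)$, the distance is zero if $h(n)=0$ and exceeds $0.99$ otherwise. Every language in $\mathsf{NP}_1$ has the form $\{1^n:h(n)>0\}$, which proves the claim.

In case 2, the last three quantifiers of $\pi$ begin with $\exists$, so each $\neg\chi_i$ can be written with prefix $\pi$. Polynomially many digits of the distance determine $K$. If all $\pi$-pairs were liftable, we could thus count the models of $\Gamma\wedge\bigwedge_{i\in J}\neg\chi_i$ for each $J\subseteq\{1,\dots,t\}$. Inclusion–exclusion would then give $\nu(n)!\,h(n)$ in polynomial time. ■

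The construction uses only the counting quantifier $\exists^{=1}$, which is expressible with three variables. The lower bound of case 3 therefore holds for $\mathbf{FO}^3$ with equality.

It also shows why $Q$ must be shared in the TV statement of Theorem 13. Write the $\chi_i$ with prefix $\forall\forall\forall$. Then $\top$ and $\neg(A\wedge\Gamma\wedge\bigwedge_i\chi_i)$ both lie in $\exists^*\mathbf C^2$, and their distance at size $\nu(n)$ is positive exactly when $h(n)>0$. A relative-error FPRAS for all pairs in $\exists^*\mathbf C^2$ would therefore give $\mathsf{NP}_1\subseteq\mathsf{BPP}$.

## 8. Conclusion

For closed fragments, exact computation of the TV distance is equivalent to counting at one generic weighting, and additive approximation is equivalent to approximate WFOMC. With cardinality constraints, relative approximation is equivalent to approximating the MC-function. These equivalences and the prefix trichotomy answer the approximation question of Xiong et al. (2026) for these fragments. They also show that, unless $\#\mathsf P_1\subseteq\mathsf{FP}$, approximability extends strictly beyond domain-liftability. We leave open whether the doubly exponential precision in Theorem 5(b) is necessary for incommensurate weightings, and whether Theorem 13 can be derandomized.
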